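\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,algorithm,algorithmic,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\tO}{\tilde{\mathcal{O}}}
\newcommand{\NN}{\mathsf{N}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\avg}{avg}

\title{Zeroth-Order Bilevel Optimization with Few Upper-Level Variables:\\
A Large Lower Level Costs $\epsilon^{-7/6+\Theta(1/n)}$ per Variable}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how many noisy function values are needed to reach $\EE\|\nabla\psi\|^2\le\epsilon$ in a stochastic bilevel problem with $m$ lower-level variables and a fixed number $n$ of upper-level variables. Aghasi, Kwon and Ghadimi proved the bound $\cO((n+m)/\epsilon^2)$, and finite differences applied to variance-reduced first-order methods give $\tO((n+m)\epsilon^{-3/2})$. Under the same assumptions, we reduce the coefficient of $m$ by a further power of $\epsilon$ for every fixed $n$. Our first algorithm works for all $m$. It uses $\tO(m/\epsilon)$ evaluations when $n\le3$, and for larger $n$ the term linear in $m$ is below $m\epsilon^{-5/4}$. Our second algorithm applies when $m$ is at least quasi-polynomial in $1/\epsilon$. It uses $\tO(m/\epsilon)$ evaluations when $n\le5$ and $\tO(m\epsilon^{-7/6+2/(3n-3)})$ otherwise. Lower bounds for all randomized algorithms show that the rate $m/\epsilon$ is optimal up to logarithms and that the limiting exponent $7/6$ is exact.
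\end{abstract}

\section{Introduction}
Let $F$ and $G$ be random functions on $\R^n\times\R^m$, and consider the stochastic bilevel program (BLP)
\begin{align}\label{blp}
&\min_{x\in\R^n}\ \psi(x):=f(x,y^*(x)),\qquad f(x,y)=\EE F(x,y,\xi),\nonumber\\
&\text{where}\quad y^*(x)=\argmin_{y\in\R^m}g(x,y),\qquad g(x,y)=\EE G(x,y,\zeta).
\end{align}
An algorithm may draw independent samples and evaluate $F$ or $G$ on them, but it sees no derivatives. Let $\NN=\NN(n,m,\epsilon)$ be the least number of evaluations with which a randomized algorithm returns a point $\hat x$ with $\EE\|\nabla\psi(\hat x)\|^2\le\epsilon$ on every instance that satisfies the assumptions below.

The two dimensions often have very different sizes, as when a few regularization weights of a large black-box model are tuned. We therefore treat $n$ as a constant and ask which power of $1/\epsilon$ must multiply $m$.

The usual approach follows the hypergradient \cite{GW18}
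\begin{equation}\label{hyper}
\nabla\psi(x)=\nabla_xf-\nabla^2_{xy}g\,v^*(x),\qquad v^*(x)=[\nabla^2_{yy}g]^{-1}\nabla_yf,
\end{equation}
where all derivatives are taken at $(x,y^*(x))$. This requires tracking the $m$-dimensional vector $y^*(x)$ to accuracy $\sqrt\epsilon$ along the whole trajectory. Our methods instead compare values of $\psi$ at points a distance $r\gg\sqrt\epsilon$ apart. The values are needed only to accuracy $r\sqrt\epsilon$, and the lower-level error can be made to enter them quadratically.

\paragraph{Earlier BLP Methods and Our Contributions}
The first fully zeroth-order analysis of \eqref{blp} gave $\tO((n+m)^4/\epsilon^3)$ evaluations \cite{AG25}. Aghasi, Kwon and Ghadimi \cite{AKG25} reduced this to $\cO((n+m)/\epsilon^2)$ with a penalty method, and Rando and Vaiter \cite{RV26} reached the same bound with a single loop. A lower bound of this order is known for single-level problems in high dimension \cite{XY26}, but it concerns the class in which only the mean function must be smooth. With smooth samples, as assumed in \cite{AKG25,RV26}, $\tO(\epsilon^{-3/2})$ sample gradients suffice \cite{YXJ23}. Computing each of them by coordinate differences gives $\tO((n+m)\epsilon^{-3/2})$ evaluations. We take this stronger bound as our benchmark and prove the following for fixed $n$.
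\begin{itemize}
\item For all $m$, we have $\NN=\tO(m/\epsilon)$ if $n\le3$, and for $n\ge4$ (Theorem~\ref{thm:all})
\begin{equation}\label{allm}
\NN=\tO\Big(\epsilon^{-\frac32}+m\,\epsilon^{-\frac54+\frac3{4(n-1)}}+m^{1-\frac2{n-1}}\,\epsilon^{-\frac32+\frac1{n-1}}\Big).
\end{equation}
\item If $\log m\ge C\log^2(1/\epsilon)$, then $\NN=\tO(m/\epsilon)$ for $n\le5$ and $\NN=\tO(m\,\epsilon^{-\frac76+\frac2{3(n-1)}})$ for $n\ge5$ (Theorem~\ref{thm:large}).
\item Up to logarithms, $\NN$ is at least $m/\epsilon$. Once $m$ exceeds a polylogarithmic threshold, it is also at least $m\,\epsilon^{-\frac76+\frac{35}{9n+21}}$ and at least $(m\epsilon^{-3/2})^{1-\frac4{n+3}}$ (Theorem~\ref{thm:lower}). So the exponent $7/6$ is exact in the limit of large $n$, and a term like the last one in \eqref{allm} is unavoidable.
\end{itemize}
Our constants grow at least exponentially with $n$, so we claim no improvement when $n$ grows polynomially in $1/\epsilon$.

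Several ingredients come from earlier work. The outer loop is a noise-tolerant form of gradient flow trapping \cite{BM20,HZ23,ZHTS25}, and trapping was combined with descent in \cite{ZSS26}. Our estimators draw on multilevel Monte Carlo \cite{Hei01}, recursive gradient differences \cite{FLLZ18}, adjoint error correction \cite{PG00} and the Neumann series of \cite{GW18}. The sketch in Section~\ref{sec:large} is in the spirit of sublinear classical algorithms for Forrelation \cite{BGGS21}. Hidden random paths are the standard source of fixed-dimension lower bounds for exact oracles \cite{BM20,FD26,SB26}, and gates that open only after a hidden vector is estimated appear in \cite{XY26}. What we add is a multilevel lower-level solver, the resulting trade-off between $m$ and $\epsilon$, and a lower-level objective that places gates at every spatial scale.

Sections~\ref{sec:all} and~\ref{sec:large} present the two algorithms, and Section~\ref{sec:lower} gives the lower bounds. Four technical proofs are in the Supplement.

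\subsection{Main Assumptions}
We use the assumptions of \cite{AKG25} in the unconstrained case. Their constants are uniform over samples, as in \cite{RV26}, and we merge them into one number $L\ge2$.

\begin{assumption}\label{as1}
For every $\xi$, the function $F(\cdot,\cdot,\xi)$ and its gradient are $L$-Lipschitz. For every $\zeta$, the gradient and the Hessian of $G(\cdot,\cdot,\zeta)$ are $L$-Lipschitz, and $G(x,\cdot,\zeta)$ is $1/L$-strongly convex.
\end{assumption}
\begin{assumption}\label{as2}
Sample derivatives are unbiased, and $\EE\|\nabla_yG-\nabla_yg\|^2\le L^2$ everywhere.
\end{assumption}
\begin{assumption}\label{as3}
We have $\sup_x\|y^*(x)\|\le L$ and $\psi(0)-\inf\psi\le L$.
\end{assumption}

By \eqref{hyper} and the formula $\nabla y^*=-[\nabla_{yy}^2g]^{-1}\nabla^2_{yx}g$ \cite{GW18}, the maps $\nabla y^*$, $v^*$ and $\nabla\psi$ are bounded and Lipschitz, with constants depending only on $L$.

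\subsection{Review of Zeroth-order Approximations}
Fix a sample and a point $w=(x,y)$. For $\Phi\in\{F,G\}$, the quotient $[\Phi(w+\mu d)-\Phi(w)]/\mu$ is within $L\mu\|d\|^2$ of $\ip{\nabla\Phi(w)}d$. Likewise,
\[
\mu^{-2}\big[G(w+\mu d+\mu d')-G(w+\mu d)-G(w+\mu d')+G(w)\big]
\]
is within $L\mu\|d\|\|d'\|(\|d\|+\|d'\|)$ of $\ip d{\nabla^2G(w)d'}$. Our algorithms use only scalars built from a few such directional derivatives. We always choose $\mu$ so that each scalar has error at most $\epsilon^5/m$. No sample is evaluated more than twelve times, compared with four in \cite{AKG25}. Our lower bounds allow unlimited reuse.

The letter $u$ denotes a fresh vector of independent uniform signs. In dimension $m$, for fixed $a$ and $d$,
\begin{equation}\label{rad}
\EE\,u\ip ua=a,\qquad \EE\|u\ip ua\|^2=m\|a\|^2,\qquad \EE\ip ud^2\ip ua^2\le3\|a\|^2\|d\|^2 .
\end{equation}
The last bound has no factor $m$: the estimator $u\ip ua$ is poor in norm but good in each fixed direction.

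\subsection{Notation and Definitions}
Put $J=\lceil\log_2(1/\epsilon)\rceil$. The constants $c,C$, and those in $\cO(\cdot)$ and $\asymp$, depend only on $n$ and $L$. We assume that $\epsilon$ is below a threshold depending only on $n$ and $L$. A tilde hides powers of $J$, but never of $\log m$. Norms are Euclidean or operator norms. A \emph{dyadic} number is an integer power of two, and $[x]_\rho$ is $x$ rounded down coordinatewise to $\rho\Z^n$. The cube $Q_r(x)=[x]_r+[-r,2r]^n$ contains $x$ at distance at least $r$ from its boundary.

\section{Multilevel Zeroth-Order Bilevel Algorithm}\label{sec:all}
In this section and the next, $\alpha=\sqrt\epsilon/J^3$. For a dyadic radius $r\in[\alpha J^2,2L/\alpha]$, put
\[
\delta=\alpha r/J^2,\qquad h=\text{the largest dyadic number}\le\sqrt\delta .
\]
Then $\alpha^2\le\delta\le1$ and $h\le r$.

A \emph{table} at radius $r$ is a random function $D(x,p)$ of points $x,p\in h\Z^n$ with $\|x\|=\cO(1/\alpha)$ and $\|p-x\|\le6\sqrt n\,r$. For a constant $C_0$, it must satisfy
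\begin{equation}\label{table}
\Pr\big(|D(x,p)-\psi(p)+\psi(x)|>C_0\delta\big)\le1/4\quad\text{for each fixed pair }(x,p).
\end{equation}
The randomness of a table is assigned in advance. Entries and intermediate quantities are computed when first needed and then stored, so their values do not depend on the order of requests.

Let $\bar D$ be the median of $J^2$ independent tables, and let $\bar\alpha$ be the current slope. The routine $\textsc{Probe}(x,\Sigma)$ minimizes $\bar D(x,p)+\bar\alpha\|p-x\|$ over $p\in\Sigma\cap h\Z^n$. It returns a minimizer if the minimum is at most $-C_0\delta$, and returns $x$ otherwise.

\begin{algorithm}[ht]
\caption{The outer loop}\label{alg}
\begin{algorithmic}
\STATE \textbf{Input:} a dyadic radius $r_0\in[\alpha J^2,2L/\alpha]$. Set $x=0$, $r=r_0$, $\bar\alpha=\alpha$.
\STATE \textbf{Walk:} repeat $x\leftarrow\textsc{Probe}(x,\partial Q_r(x))$ until $x$ stays put, at most $1+\lfloor L/(\alpha r)\rfloor$ times.
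\STATE Set $B=Q_r(x)$.
\WHILE{$r\ge2\alpha J^2$}
\STATE Set $\bar\alpha\leftarrow\bar\alpha+\alpha J^{-3/2}$ and $r\leftarrow r/2$, and start fresh tables.
\STATE Let $\Sigma$ be the set of points of $B$ with some coordinate in $r\Z$.
\STATE Set $x\leftarrow\textsc{Probe}(x,\Sigma)$, and then $B\leftarrow B\cap Q_r(x)$.
\ENDWHILE
\STATE \textbf{Output:} $\hat x=x$.
\end{algorithmic}
\end{algorithm}

\subsection{Outer Loop Analysis}
\begin{lemma}\label{lem:outer}
With any tables satisfying \eqref{table}, Algorithm~\ref{alg} achieves $\EE\|\nabla\psi(\hat x)\|^2\le\epsilon$.
\end{lemma}
\begin{proof}
All points stay within $\cO(1/\alpha)$ of the origin, so only $\epsilon^{-\cO(1)}$ pairs can be requested. By Hoeffding's inequality, each median errs by more than $C_0\delta$ with probability at most $e^{-J^2/8}$. Hence all medians are accurate with probability at least $1-\epsilon^2$, and we work on this event. There are $\cO(J)$ radii, so $\bar\alpha+\alpha J^{-3/2}\le2\alpha$ throughout.

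Let $x'=\textsc{Probe}(x,\Sigma)$ and $\phi(p)=\psi(p)+\bar\alpha\|p-x\|$. The selection rule gives $\phi(x')\le\psi(x)$, and $\phi(p)\ge\phi(x')-2C_0\delta$ on $\Sigma\cap h\Z^n$. Any $p\in\Sigma$ is the mean of a random vertex $\tilde p$ of its $h$-cell lying on the same face of $\Sigma$. Then $\EE\phi(\tilde p)\le\phi(p)+Ch^2+C\alpha h\le\phi(p)+C\delta$. With the triangle inequality, we obtain
\begin{equation}\label{probe}
\psi(x')+\bar\alpha\|x'-x\|\le\psi(x),\qquad
\psi(p)+\bar\alpha\|p-x'\|\ge\psi(x')-C\delta\quad(p\in\Sigma).
\end{equation}

Say that $x\in B$ is \emph{$\theta$-trapped} in $B$ if $\psi(p)+\theta\|p-x\|>\psi(x)$ for all $p\in\partial B$. Each move of the walk lowers $\psi$ by at least $\alpha r$, so the walk ends with a probe that does not move. Since $C\delta/r<\alpha J^{-3/2}$, \eqref{probe} shows that $x$ is then $(\bar\alpha+\alpha J^{-3/2})$-trapped in $Q_r(x)$.

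This property is preserved by each pass of the while loop. After the slope is raised, $x$ is $\bar\alpha$-trapped in $B$. By the first part of \eqref{probe} and the triangle inequality, so is $x'$. Every new boundary point of $B\cap Q_r(x')$ lies in $\Sigma$ at distance at least $r$ from $x'$, and the second part of \eqref{probe} applies to it.

At the end, $\psi(p)+2\alpha\|p-\hat x\|$ attains its minimum over $B$ at an interior point, where $\|\nabla\psi\|\le2\alpha$. The diameter of $B$ is $\cO(\alpha J^2)$, so $\|\nabla\psi(\hat x)\|\le\sqrt\epsilon/2$. Since $\nabla\psi$ is bounded, the failure event adds only $\cO(\epsilon^2)$ to the expectation.
\end{proof}

The cost of a table depends on how many lattice cells the algorithm visits.

\begin{lemma}\label{lem:count}
Suppose that $P$ probes are made at radius $r$. Let $\mathcal X$ consist of their centers $x$ and of all roundings $[p]_\rho$ of the probed points, for dyadic $\rho\in[h,\max(r,1)]$. For each such $\rho$, the set $\mathcal X$ meets $\tO(\mathcal C_\rho)$ cells of $\rho\Z^n$, where
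\[
\mathcal C_\rho=P(r/\rho)^{n-1}\quad(\rho\le r),\qquad \mathcal C_\rho=1+Pr/\rho\quad(\rho>r).
\]
\end{lemma}
\begin{proof}
A probe examines $\cO(1)$ axis-parallel faces of side $\cO(r)$. For $\rho\le r$ they meet $\cO((r/\rho)^{n-1})$ cells. The center moves by $\cO(r)$ per probe, so for $\rho>r$ any $\rho/r$ consecutive probes meet $\cO(1)$ cells. Since $[[p]_{\rho'}]_\rho=[p]_{\max(\rho,\rho')}$, including the roundings costs a factor $\cO(J)$.
\end{proof}

\subsection{Inner Loop Analysis}
For a random map $T(\cdot,\omega)$ on $\R^m$, let $\textsc{Solve}(T,z_0,\beta)$ be the result of $\lceil J^2/\beta\rceil$ steps
\[
z_{t+1}=z_t-\beta\,u_t\ip{u_t}{T(z_t,\omega_t)}
\]
with fresh samples. The next lemma bounds its residual in norm and, more sharply, in a fixed direction.

\begin{lemma}\label{lem:sgd}
Let each $T(\cdot,\omega)$ be $L$-Lipschitz. Let its mean $\bar T$ be the gradient of a $1/L$-strongly convex function with $L$-Lipschitz Hessian. Suppose that $\EE\|T(z_0,\omega)\|^2\le\sigma^2=\cO(1)$ and $\beta\le c/m$. Then the output $z$ satisfies, for every fixed $d$,
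\[
\EE\|\bar T(z)\|^2\le C(\sigma^2m\beta+\epsilon^{10}),\qquad
\EE|\ip d{\bar T(z)}|\le C\|d\|\big(\sigma\sqrt\beta+\sigma^2m\beta+\epsilon^5\big).
\]
\end{lemma}
\begin{proof}
See Section~\ref{pf:sgd} of the Supplement.
\end{proof}

Fix a dyadic $\rho_*\in[h,1]$, and call the points of $\rho_*\Z^n$ \emph{nodes}. The \emph{scale} of a node $a$ is the largest dyadic $\rho\le1$ with $a\in\rho\Z^n$. If $\rho<1$, its two \emph{parents} are obtained by rounding all coordinates down, or all coordinates up, to $2\rho\Z^n$. The node $a$ is their midpoint. Let $\avg_b$ denote the average over the two parents $b$, and let it be zero if $\rho=1$. Define
\[
R_a(y)=\nabla_yG(a,y,\zeta),\qquad R'_a(v)=\nabla^2_{yy}G(a,y_a,\zeta)\,v-\nabla_yF(a,y_a,\xi).
\]
We compute $y_a$ and $v_a$ recursively, using one common sample in the terms of each map:
\begin{align}
y_a&=\textsc{Solve}\big(R_a(\cdot)-\avg_bR_b(y_b),\ \avg_by_b,\ \beta\big),
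&\frac1\beta&=J^8\Big(m+\frac{m\rho^4}\delta+\frac{\rho^4\rho_*^2}{\delta^2}\Big),\label{ya}\\
v_a&=\textsc{Solve}\big(R'_a(\cdot)-\avg_bR'_b(v_b),\ \avg_bv_b,\ \beta'\big),
&\frac1{\beta'}&=J^8\,\frac{m\rho^2}{\rho_*^2}.\label{va}
\end{align}
Thus a node aims at the average residual of its parents, rather than at zero. The noise in \eqref{ya} is then a second difference of size $\cO(\rho^2)$, which makes fine nodes cheap.

\begin{lemma}\label{lem:node}
For each fixed node $a$ and vector $d$, with probability $1-\cO(J^{-2})$,
\[
\|y_a-y^*(a)\|\le C\sqrt\delta,\qquad \|v_a-v^*(a)\|\le C\rho_*,\qquad |\ip d{y_a-y^*(a)}|\le C\|d\|\,\delta/\rho_* .
\]
The ancestors of $a$ of scale $\rho$ are vertices of any closed $\rho$-cell containing $a$.
\end{lemma}
\begin{proof}
See Section~\ref{pf:node} of the Supplement.
\end{proof}

\subsection{Convergence Analysis}
We now build a table. Let $\rho_*$ be the largest dyadic number not exceeding $\min(r,\delta^{1/3})$. Run \eqref{ya}--\eqref{va} twice, independently. Let $\hat y$ be the multilinear interpolant of the $y_a$ from the first run, and $\hat v$ that of the $v_a$ from the second. Put $\hat w(p)=(p,\hat y(p),\hat v(p))$ and
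\[
\Lambda(x,y,v)=F(x,y,\xi)-\ip v{\nabla_yG(x,y,\zeta)},\qquad \mathcal L=\EE\Lambda .
\]
Let $\mathsf M_\rho[\cdot]$ denote the mean of
\[
N_\rho=\big\lceil J^8\min(\rho,1)^2\min(\rho,r)^2/\delta^2\big\rceil
\]
fresh copies of a random quantity. For dyadic $\rho\in[h,1]$ and $b\in\rho\Z^n$, we estimate $\nabla\mathcal L(\hat w(b))\in\R^{n+2m}$ by
\begin{equation}\label{grad}
S_\rho(b)=S_{2\rho}([b]_{2\rho})+\mathsf M_\rho\Big[u\,\big\langle u,\nabla\Lambda(\hat w(b))-\nabla\Lambda(\hat w([b]_{2\rho}))\big\rangle\Big].
\end{equation}
The terms involving $2\rho$ are omitted when $\rho=1$.

Join $x$ to $p$ by the \emph{link} $(x,[p]_r)$ of scale $r$, followed by the links $([p]_{2\rho},[p]_\rho)$ of scales $\rho=r/2,\dots,h$. For a link $(a,b)$ of scale $\rho$, put $d=\hat w(b)-\hat w(a)$ and assign it the value
\begin{equation}\label{link}
\begin{cases}
\mathsf M_\rho\big[\Lambda(\hat w(b))-\Lambda(\hat w(a))\big],&\rho>1,\\[2pt]
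\ip{S_\rho(b)}d+\mathsf M_\rho\big[\Lambda(\hat w(b))-\Lambda(\hat w(a))-\ip{\nabla\Lambda(\hat w(b))}d\big],&\rho\le1.
\end{cases}
\end{equation}
Let $D(x,p)$ be the sum of these values.

\begin{lemma}\label{lem:table}
The function $D$ satisfies \eqref{table}.
\end{lemma}
\begin{proof}
Fix $(x,p)$, and let $\mathcal Y$ consist of $x$ and the $\cO(J)$ roundings of $p$ used above. With probability $1-\cO(1/J)$, the first two bounds of Lemma~\ref{lem:node} hold in both runs at all nodes within $2\sqrt n\rho_*$ of $\mathcal Y$. Interpolation approximates $y^*$ within $C\rho_*^2$ and $v^*$ within $C\rho_*$. Hence, for $q,q'\in\mathcal Y$,
\begin{equation}\label{good}
\|\hat y(q)-y^*(q)\|\le C\sqrt\delta,\quad \|\hat v(q)-v^*(q)\|\le C\rho_*,\quad \|\hat w(q)-\hat w(q')\|\le C\|q-q'\|.
\end{equation}
When $\|q-q'\|\ge\rho_*$, the last bound follows from the first two. Otherwise it holds because the values at adjacent nodes near $q$ differ by $\cO(\rho_*)$.

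\emph{Bias.} The function $\mathcal L(q,\cdot,v^*(q))$ has a Lipschitz gradient. At $y^*(q)$ its value is $\psi(q)$ and its gradient is zero. Put $e=\nabla^2_{yy}g(q,y^*(q))(\hat v(q)-v^*(q))$. Taylor's formula and \eqref{good} give
\[
\mathcal L(\hat w(q))-\psi(q)=-\ip{\hat v(q)-v^*(q)}{\nabla_yg(q,\hat y(q))}+\cO(\delta)=-\ip e{\hat y(q)-y^*(q)}+\cO(\delta).
\]
The vector $e$ is independent of the first run, so the third bound of Lemma~\ref{lem:node} applies to it at the vertices of the cell of $q$. The last inner product is therefore $\cO(\|e\|(\delta/\rho_*+\rho_*^2))=\cO(\delta)$. This holds for $q=x$ and $q=p$ outside a further event of probability $\cO(J^{-2})$.

\emph{Variance.} Condition on both runs, and assume \eqref{good}. With exact directional derivatives, $D(x,p)$ is unbiased for $\mathcal L(\hat w(p))-\mathcal L(\hat w(x))$. Its error is a sum of $\cO(J^2)$ centered sample means. By Assumptions~\ref{as1} and~\ref{as2}, $\nabla\Lambda$ is $C$-Lipschitz on $\{\|v\|\le C\}$, and $\EE\|\nabla\Lambda(\hat w(q))\|^2\le C$ on $\mathcal Y$.

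The quantity averaged in \eqref{link} thus has second moment at most $C\rho^2\min(\rho,1)^2$. The quantity averaged in \eqref{grad} at scale $\rho$ is paired only with vectors $d$ of norm at most $C\min(\rho,r)$. By \eqref{rad}, the pairing has second moment at most $C\rho^2\min(\rho,r)^2$. So every sample mean has standard deviation $\cO(\delta/J^4)$, and their sum exceeds $\delta$ in absolute value with probability $\cO(J^{-4})$. Finite differences add at most $\cO(J^2\epsilon^5)\le\delta$.
\end{proof}

\begin{theorem}\label{thm:all}
Under Assumptions~\ref{as1}--\ref{as3}, for every $m$, we have $\NN=\tO(m/\epsilon)$ if $n\le3$, and \eqref{allm} holds if $n\ge4$.
\end{theorem}
\begin{proof}
By Lemmas~\ref{lem:outer} and~\ref{lem:table}, it remains to count evaluations. Consider $P$ probes at radius $r$. By Lemmas~\ref{lem:count} and~\ref{lem:node}, they use $\tO(\mathcal C_\rho)$ nodes, vectors $S_\rho(b)$ and links of scale $\rho$. Each vector or link costs $\cO(N_\rho)$. Since $\rho_*\le\min(\rho,r)$, each node costs $\tO(N_\rho)$ plus
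\begin{equation}\label{nodecost}
\tO(m\rho^2/\rho_*^2+m\rho^4/\delta).
\end{equation}
The quantity \eqref{nodecost} is always $\tO(m\rho^2/\delta)$, and it is $\tO(m)$ at $\rho=\rho_*$.

Let $n\le3$. Choose $r_0\in(L/\alpha,2L/\alpha]$, so that $P=1$ at every radius and $\mathcal C_\rho\le2\max(1,r/\rho)^2$. The cost at radius $r$ is
\[
\tO\big(m(1+r^2)/\delta+r^2/\delta^2\big)=\tO(m/\alpha^2).
\]

Let $n\ge4$ and $r\le1$. For $r\le\rho\le1$ we have $\mathcal C_\rho\rho^2\le1+Pr$. For $\rho\le r$, each contribution is of the order of a power of $\rho$. It is therefore largest at $\rho=r$ or at the finest scale, where $N_h=\tO(1)$. The cost at radius $r$ is thus
\begin{equation}\label{stage}
\tO\Big((1+Pr)\Big(\frac m\delta+\frac{r^2}{\delta^2}\Big)+Pm\Big(\frac r{\rho_*}\Big)^{n-1}+P\Big(\frac rh\Big)^{n-1}\Big).
\end{equation}
Here $r/\rho_*=\tO(1+(r^2/\alpha)^{1/3})$ and $r/h=\tO((r/\alpha)^{1/2})$. Let $r_0$ be the largest dyadic number not exceeding
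\[
\min\big\{\alpha^{\frac{n-4}{2(n-1)}},\ \alpha\,(m/\alpha)^{\frac2{n-1}}\big\}.
\]
For $r\le r_0$, the last two terms of \eqref{stage} are $\tO(Pm/\alpha)$ and are absorbed by the first. The walk has $Pr=\cO(1/\alpha)$, so it costs $\tO(m/(\alpha^2r_0)+\alpha^{-3})$, which is \eqref{allm}. Each smaller radius has $P=1$ and costs $\tO(m/\alpha^2)$.
\end{proof}

\section{Nearly Optimal Algorithm for a Large Lower Level}\label{sec:large}
The node spacing $\delta^{1/3}$ was forced by the need to interpolate $v^*$, which is only Lipschitz. The smoother map $y^*$ allows spacing $\delta^{1/4}$. For large $m$ we can do without $v^*$, because the correction it supplies is a single number, and that number can be estimated from far fewer than $m$ evaluations.

Put $s=\lceil\epsilon^nm\rceil$ and $k=\lceil2L^2J\rceil$, and let $\mathsf M$ denote the mean of $s$ fresh copies. With all derivatives taken at $(p,y)$, define
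\begin{align*}
b_0&=\mathsf M\big[u\ip u{\nabla_yG}\big],\qquad
b_i=\mathsf M\big[u\ip u{(I-\nabla^2_{yy}G/L)b_{i-1}}\big],\qquad
\bar b=\frac1L\sum_{i=0}^{k-1}b_i,\\
V(p,y)&=\mathsf M\big[F(p,y,\xi)-F(0,0,\xi)-\ip{\nabla_yF}{\bar b}\big].
\end{align*}
Computing $V(p,y)$ takes $\cO(Js)$ evaluations.

\begin{lemma}\label{lem:value}
There is a constant $C_1$ with the following property. If $\log m\ge C_1J^2$, $\|p\|=\cO(1/\alpha)$ and $\|y-y^*(p)\|=\cO(\sqrt\delta)$, then $V(p,y)=\psi(p)-f(0,0)+\cO(\delta)$ with probability at least $0.99$.
\end{lemma}
\begin{proof}
First suppose that directional derivatives are exact. Put $H=\nabla_{yy}^2g(p,y)$ and $A=I-H/L$. Then $\EE b_i=A^i\nabla_yg$ and $\|A\|^k\le e^{-2J}\le\delta$. By Taylor's formula,
\[
\EE\bar b=H^{-1}\nabla_yg+\cO(\delta)=y-y^*(p)+\cO(\delta),
\qquad\text{so}\qquad \EE V=\psi(p)-f(0,0)+\cO(\delta).
\]

By \eqref{rad}, each step of the recursion multiplies the mean square norm by at most $2m/s$. Hence $\EE\|b_i\|^2\le B:=C(2m/s)^k\le e^{CJ^2}$. Put $\nu_0=b_0-\nabla_yg$ and $\nu_i=b_i-Ab_{i-1}$. These are martingale differences, and \eqref{rad} gives $\EE\ip d{\nu_i}^2\le3\|d\|^2B/s$ for each fixed $d$.

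Now $\bar b-\EE\bar b=\sum_iM_i\nu_i$ for deterministic matrices with $\|M_i\|\le k$. So $\ip{\nabla_yf}{\bar b}$ has variance at most $Ck^3B/s$. Given $\bar b$, the variance of $V$ is at most $C(\alpha^{-2}+\|\bar b\|^2)/s$. Altogether, the variance of $V$ is at most $e^{CJ^2}/m$.

Finite differences perturb each step by a vector of norm at most $\epsilon^5/\sqrt m$. Later steps multiply its mean square by at most $B$. They therefore change $V$ by at most $e^{CJ^2}/m$ in mean square. Chebyshev's inequality finishes the proof when $C_1$ is large.
\end{proof}

\begin{theorem}\label{thm:large}
Let Assumptions~\ref{as1}--\ref{as3} hold, and let $\log m\ge C_1J^2$. Then
\[
\NN=\tO(m/\epsilon)\quad\text{for }n\le5,\qquad
\NN=\tO\big(m\,\epsilon^{-\frac76+\frac2{3(n-1)}}\big)\quad\text{for }n\ge5.
\]
\end{theorem}
\begin{proof}
Take $r_0=1$ if $n\le5$. Otherwise let $r_0$ be the largest dyadic number not exceeding $\alpha^{(n-5)/(3n-3)}$. At radius $r$, let $\rho_*$ be the largest dyadic number not exceeding $\min(r,\delta^{1/4})$. Compute only the vectors $y_a$, interpolate them, and set
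\[
D(x,p)=V(p,\hat y(p))-V(x,\hat y(x)).
\]
By Lemma~\ref{lem:node}, $\|\hat y(p)-y^*(p)\|\le C(\sqrt\delta+\rho_*^2)\le C\sqrt\delta$ with probability $1-\cO(J^{-2})$, and likewise at $x$. Lemma~\ref{lem:value} then gives \eqref{table}, so Lemma~\ref{lem:outer} applies.

The algorithm probes $\tO(\alpha^{-4/3-(n-1)/2})=\tO(\epsilon^{-n})$ points, so all values of $V$ together cost $\tO(m)$. Since $m\ge\delta^{-2}$, a node of scale $\rho$ costs $\tO(m+m\rho^4/\delta)$. This is $\tO(m\rho^2/\delta)$, and it is $\tO(m)$ at $\rho=\rho_*$. As in \eqref{stage}, the nodes at radius $r$ cost
\[
\tO\big((1+Pr)m/\delta+Pm(r/\rho_*)^{n-1}\big).
\]
For $r\le r_0$ we have $(r/\rho_*)^{n-1}=\tO(1+(r^3/\alpha)^{(n-1)/4})=\tO(1/\alpha)$. The total cost is therefore $\tO(m/(\alpha^2r_0))$, as claimed.
\end{proof}

\section{Lower Bounds}\label{sec:lower}
We first reduce the BLP to a game in which pieces of the objective must be bought, and then construct a hard objective for that game. Auxiliary notation in this section is independent of the previous two. Fix the $C^3$ cutoff $\chi$ that equals $1$ on $(-\infty,1]$, equals $0$ on $[2,\infty)$, and has $\chi'(1+t)=-140t^3(1-t)^3$ for $t\in[0,1]$.

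\subsection{Reduction to a Game}
A \emph{lock system} is a finite set $\mathcal A$. Each lock $a\in\mathcal A$ has a scale $\rho_a\in(0,1]$, a tolerance $\tau_a\in(0,1]$, one of $K$ colors, and a cutoff $\kappa_a:\R^n\to[0,1]$. We require $\|\nabla^j\kappa_a\|\le C\rho_a^{-j}$ for $j\le3$, and cutoffs of the same color must have disjoint supports.

The system is fixed, while the objective $\Psi=\phi_0+\sum_{a\in\mathcal A}\phi_a$ is random. Each \emph{content} $\phi_a$ vanishes outside $\{\kappa_a=1\}$, and
\begin{equation}\label{content}
\|\nabla^j\phi_a\|\le C(\rho_a^2\tau_a)^{2-j}\ \ (j=0,1,2),\qquad
\|\nabla\phi_0\|,\|\nabla^2\phi_0\|\le C,\qquad \Psi(0)-\inf\Psi\le C.
\end{equation}
A \emph{player} may evaluate $\phi_0$ at any point. It may also buy a lock $a$ at price $\tau_a^{-2}$, which reveals the whole function $\phi_a$.

\begin{lemma}\label{lem:lock}
Suppose that $K=\cO(J)$, $|\mathcal A|\le\epsilon^{-\cO(1)}$ and $m\ge J^3$. Then some player evaluates $\phi_0$ at most $\NN$ times, spends at most $2K^2\NN/m$, and with probability at least $3/4$ returns a point where $\|\nabla\Psi\|\le CK^3\sqrt\epsilon$.
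\end{lemma}
\begin{proof}
See Section~\ref{pf:lock} of the Supplement.
\end{proof}

\subsection{The Hard Objective}
Let $k=n-1\ge1$ and $\alpha=J^4\sqrt\epsilon$, and write $x=(t,z)\in\R\times\R^k$. The objective has a valley that descends with slope $\alpha$ along a random path. At regular intervals the valley narrows to a shallow neck and turns in a random direction. The necks will be placed behind expensive locks.

Choose $q\in\{2,4\}$ and $\gamma>0$ such that, for a small constant $c$,
\begin{equation}\label{regime}
\gamma\le c,\qquad\alpha\le c\gamma^q .
\end{equation}
Put
\[
w_0=(2\alpha/\gamma)^{1/(q-1)},\quad \ell_0=w_0/\gamma\le\tfrac18,\quad R=4/\gamma,\quad \ell=\gamma^{-2},\quad M=\lfloor1/(\alpha\ell)\rfloor,\quad t_i=i\ell .
\]

\emph{Width.} Fix a smooth concave function $\varsigma$ with $\varsigma(t)=t$ for $t\le0.95$ and $\varsigma(t)=1$ for $t\ge2$. Let
\[
w(t)=\varsigma\Big(\sqrt{w_0^2+\gamma^2\textstyle\min_{1\le i\le M}(t-t_i)^2}\,\Big).
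\]

\emph{Path.} Let $\varrho$ be smooth with $0\le\varrho'\le1$. It vanishes on $(-\infty,\ell_0]$, has slope $1$ on $[2\ell_0,\ell/3]$, and is constant on $[\ell/2,\infty)$. We take $|\varrho''|\le C/\ell_0$ on $[\ell_0,2\ell_0]$ and $|\varrho''|\le C$ elsewhere. For independent $\omega_1,\dots,\omega_M$, uniform in the unit ball of $\R^k$, let
\[
p(t)=\sum_{i=1}^M\varrho(t-t_i)\,\omega_i,\qquad z_i=p(t_i)\quad(1\le i\le M+1).
\]

\emph{Depth.} Let $\bar A(t)=1+2\alpha\int_{-\infty}^t(1-\chi(t'+1))\,dt'$ and $A(t)=\bar A(t)w(t)^q$.

With a small constant $c_0$, define $\Psi=\Psi_0-\Theta+\sum_{i=1}^MY_i$, where
\begin{align*}
\Psi_0&=\bar A(t)-\alpha t+c_0\alpha\sqrt{1+\|z\|^2},\qquad\quad
\Theta=A(t)\,\chi\Big(\frac{\|z-p(t)\|}{w(t)}\Big)\chi(t-t_{M+1}+1),\\
Y_i&=\chi\Big(\frac{|t-t_i|}R\Big)\Big[(A-\bar A)(t)\,\chi\Big(\frac{\|z-z_i\|}R\Big)+3c_0\alpha\sqrt{w_0^2+\|z-z_i\|^2}\ \chi\Big(\frac{\|z-z_i\|}{2R}\Big)\Big].
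\end{align*}
Here $\Psi_0$ is a deterministic background and $\Theta$ is the valley. The term $Y_i$ lowers the ground around the $i$-th neck.

\begin{lemma}\label{lem:land}
For $j\le2$, we have $\|\nabla^j\Theta\|\le Cw(t)^{q-j}$ and $\|\nabla^jY_i\|\le C$. The gradient and Hessian of $\Psi_0$ are bounded, and $\Psi(0)-\inf\Psi\le C$. Moreover, $\|\nabla\Psi(t,z)\|\ge c\alpha$ whenever $\|z-z_{M+1}\|>2$.
\end{lemma}
\begin{proof}
See Section~\ref{pf:land} of the Supplement.
\end{proof}

\subsection{Complexity Analysis}
\begin{theorem}\label{thm:lower}
For every fixed $n$, the following hold under Assumptions~\ref{as1}--\ref{as3}.
\begin{itemize}
\item[(a)] For every $m$, we have $\NN=\tilde\Omega(m/\epsilon)$.
\item[(b)] If $m\ge J^3$, then $\NN=\tilde\Omega\big(m\,\epsilon^{-\frac76+\frac{35}{9n+21}}\big)$.
\item[(c)] If $m\ge J^3$, then $\NN=\tilde\Omega\big((m\epsilon^{-3/2})^{1-\frac4{n+3}}\big)$.
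\end{itemize}
\end{theorem}
\begin{proof}
\emph{Part (a).} Let $\tau$ be a large constant times $\sqrt\epsilon$. If $m\ge J^3$, use one lock with scale $1$, cutoff $1$ and tolerance $\tau$. Take $\phi_0=\sqrt{1+x_1^2}$ and the content $\pm\tau^2\sin(x_1/\tau)$ with a random sign. The two squared gradient norms sum to
\[
\frac{2x_1^2}{1+x_1^2}+2\tau^2\cos^2(x_1/\tau)\ge\frac{\tau^2}2 .
\]
So no point has gradient norm at most $\tau/4$ for both signs. A player who cannot afford the lock succeeds with probability at most $1/2$. Lemma~\ref{lem:lock} gives $2\NN/m\ge\tau^{-2}$.

If $m<J^3$, take $G=\|y\|^2/2$ and $F=\sqrt{1+x_1^2}+\xi\sin x_1$, where $\xi\in\{-1,1\}$ has mean $\pm\tau$. Again the output identifies the sign with probability at least $3/4$. By Pinsker's inequality, this takes $\Omega(\tau^{-2})$ samples.

\emph{The locks for (b) and (c).} For $n=1$ both claims follow from (a), so let $n\ge2$. Define the necks $\Theta_i=\Theta\,\chi(|t-t_i|/(4\ell_0))$ and the remainder $\Theta'=\Theta-\sum_i\Theta_i$. On the support of $\Theta_i$ we have $w\le9w_0$. Hence $\|\nabla^j\Theta_i\|\le Cw_0^{q-j}$ and $\|\nabla^j\Theta'\|\le Cw^{q-j}$ for $j\le2$.

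For dyadic $\rho$, let $\{\pi_{\rho,o}\}_{o\in\rho\Z^n}$ be a smooth partition of unity, with $\pi_{\rho,o}$ supported within $n\rho$ of $o$ and $\|\nabla^j\pi_{\rho,o}\|\le C\rho^{-j}$. A lock at $(\rho,o)$ has scale $\rho$ and cutoff $\chi(\|x-o\|/(n\rho))$. Only centers with $\|o\|\le C/\alpha$ are needed, and $\cO(1)$ colors per scale suffice.

At each $(1,o)$, place an \emph{expensive} lock with tolerance $w_0^{q/2}$ and content $-\pi_{1,o}\sum_i\Theta_i$. Its price is $w_0^{-q}$. It belongs to \emph{stage} $i$ if the time coordinate of $o$ is within $n+1$ of $t_i$. No lock belongs to two stages, and $\Theta_i$ occurs only in locks of stage $i$.

If $q=2$, put everything else in $\phi_0$. If $q=4$, let $\phi_0=\Psi_0$, and fix a smooth $\varpi$ supported in $[1/2,2]$ with $\sum_{\rho\text{ dyadic}}\varpi(w/\rho)=1$ for $w>0$. For $w_0/2\le\rho\le1$, place at each $(\rho,o)$ a \emph{cheap} lock with tolerance $1$ and content
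\[
\pi_{\rho,o}\Big[-\varpi(w(t)/\rho)\,\Theta'+\mathbf 1_{\{\rho=1\}}\sum_iY_i\Big].
\]
Its $j$-th derivative is $\cO(\rho^{4-j})$. For both values of $q$, \eqref{content} holds and $K=\cO(J)$.

\emph{An unbought neck.} Put $W=Mw_0^{-q}$, and suppose that $\NN\le mW/J^3$. The player of Lemma~\ref{lem:lock} spends at most $W/4$. By Lemma~\ref{lem:land}, it locates $z_{M+1}$ within distance $2$ with probability at least $3/4$. It buys expensive locks in at most $M/4$ stages. So there is a fixed $i$ for which it buys a lock of stage $i$ with probability at most $1/4$.

Let the \emph{past} consist of $\Psi_0$, the part of $\Theta'$ with $t<t_i$, the $\Theta_j$ with $j<i$, and the $Y_j$ with $j\le i$. It depends only on $\omega_1,\dots,\omega_{i-1}$. Let the \emph{future} consist of the part of $\Theta'$ with $t>t_i$, and the $\Theta_j$ and $Y_j$ with $j>i$. An \emph{action} is a purchase or, when $q=2$, an evaluation of $\phi_0$.

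Given $\omega_1,\dots,\omega_{i-1}$, the future affects a fixed action with probability at most $(C\gamma)^k$. To see this, note that $\Theta'$ vanishes for $|t-t_i|\le4\ell_0$. For $t\ge t_i+4\ell_0$, the coefficient of $\omega_i$ in $p(t)$ satisfies
\begin{equation}\label{spread}
\varrho(t-t_i)\ge\min(t-t_i,\ell)/6\ge w(t)/(12\gamma).
\end{equation}
An evaluation sees $\Theta'$ at a single time. A cheap lock of scale $\rho$ sees it on a deterministic set of times of diameter $\cO(\rho)$, on which $w\ge\rho/2$. Fix one such time $t\ge t_i+4\ell_0$, if there is any. Since $p$ is $1$-Lipschitz, the action is affected only if $p(t)$ lies in a fixed ball of radius $Cw(t)$. By \eqref{spread}, this has probability at most $(C\gamma)^k$.

Next, $\Theta_j$ and $Y_j$ are supported within $CR$ of $(t_j,z_j)$, and the time coordinate of the action leaves at most one relevant $j$. For $j>i$, \eqref{spread} bounds the probability by $(CR/\ell)^k\le(C'\gamma)^k$. The same bound holds for a fixed guess of $z_{M+1}$.

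Let $S$ bound the number of actions. Consider a reference run, limited to $S$ actions, in which the player is answered from the past alone. It is independent of $\omega_i,\dots,\omega_M$. The true run agrees with it until a lock of stage $i$ is bought or the future affects an action. Therefore
\begin{equation}\label{contra}
3/4\le1/4+(S+1)(C\gamma)^k .
\end{equation}
If $\gamma$ is chosen so that \eqref{contra} fails, we conclude that $\NN>mW/J^3$.

\emph{Part (b).} For $k\le20$ the claim follows from (a). Otherwise take $q=4$ and $\gamma=c_1\alpha^{7/(3k+10)}$, which satisfy \eqref{regime}. Every price is at least $1$, so we may take
\[
S=W\asymp\gamma^{10/3}\alpha^{-7/3}=c_1^{k+10/3}\gamma^{-k}.
\]
For small $c_1$, \eqref{contra} fails. Hence $\NN=\tilde\Omega(m\alpha^{-7k/(3k+10)})$, which is (b).

\emph{Part (c).} Take $q=2$, $Z=m\alpha^{-3}$ and $\gamma=c_1Z^{-1/(k+4)}$. If \eqref{regime} fails, then $Z^{k/(k+4)}\asymp Z\gamma^4=\cO(m/\alpha)$, and the claim follows from (a). Otherwise we may take
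\[
S=mW\asymp Z\gamma^4=c_1^{k+4}\gamma^{-k}.
\]
Again \eqref{contra} fails for small $c_1$. Hence $\NN=\tilde\Omega(Z^{k/(k+4)})$, which is (c).
\end{proof}

Combining the three theorems gives the following.

\begin{corollary}
We have $\NN=\tilde\Theta(m/\epsilon)$ for $n\le3$ and all $m$, for $n=4$ and $m\ge\epsilon^{-1/2}$, and for $n=5$ and $\log m\ge C_1J^2$. For every fixed $n\ge5$, small $\epsilon$ and $\log m\ge C_1J^2$,
\[
m\,\epsilon^{-\frac76+\frac4n}\ \le\ \NN(n,m,\epsilon)\ \le\ m\,\epsilon^{-\frac76+\frac2{3n}}.
\]
\end{corollary}

\section{Conclusion}
With a fixed number of upper-level variables, each variable of a sufficiently large lower level costs about $\epsilon^{-1}$ evaluations for $n\le5$ and $\epsilon^{-7/6+\Theta(1/n)}$ in general. The bound in \cite{AKG25} is $\epsilon^{-2}$ per variable, and variance reduction alone gives $\epsilon^{-3/2}$. Two gaps remain. We have not determined the coefficient of $1/n$ in the exponent. Also, when $m$ is a large fixed power of $1/\epsilon$, our bounds place the limiting exponent of the linear term only between $7/6$ and $5/4$.

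\section*{Appendix (Supplement)}
\appendix
\section{Section \ref{sec:all} Auxiliary Results}
\subsection{Proof of Lemma \ref{lem:sgd}}\label{pf:sgd}
Let $z^*$ be the zero of $\bar T$, and put $e_t=z_t-z^*$. Strong convexity gives $\|e_0\|\le L\sigma$. Hence $\EE\|T(z,\omega)\|^2\le C(\sigma^2+\|z-z^*\|^2)$ for every $z$. Finite differences change each step direction by a vector of norm at most $\epsilon^5$. Conditionally on the past, \eqref{rad} and $\beta\le c/m$ give
\begin{align*}
\EE_t\|e_{t+1}\|^2&\le(1-2\beta/L)\|e_t\|^2+2\beta\epsilon^5\|e_t\|+C\beta^2\big(m\|e_t\|^2+m\sigma^2+\epsilon^{10}\big)\\
&\le(1-\beta/L)\|e_t\|^2+C\beta(\sigma^2m\beta+\epsilon^{10}).
\end{align*}
Therefore
\begin{equation}\label{mse}
\EE\|e_t\|^2\le C\big(\sigma^2(1-\beta/L)^t+\sigma^2m\beta+\epsilon^{10}\big).
\end{equation}
At $t=N:=\lceil J^2/\beta\rceil$ this proves the first claim, since $e^{-J^2/L}\le\epsilon^{10}$.

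For the second claim, let $H=\nabla\bar T(z^*)$ and write
\[
e_{t+1}=(I-\beta H)e_t-\beta\nu_t-\beta q_t,\qquad \nu_t=u_t\ip{u_t}{T(z_t,\omega_t)}-\bar T(z_t).
\]
Here $\|q_t\|\le L\|e_t\|^2+\epsilon^5$. The $\nu_t$ are martingale differences. By \eqref{rad} and \eqref{mse}, $\EE\ip d{\nu_t}^2\le C\|d\|^2(\sigma^2+\epsilon^{10})$ for each fixed $d$.

Unroll the recursion, using $\|I-\beta H\|\le1-\beta/L$, and pair it with a unit vector $d$. The initial error contributes $\cO(e^{-J^2/L})$. The martingale has variance at most $C\beta(\sigma^2+\epsilon^{10})$. By \eqref{mse}, the remainders contribute at most
\[
\beta\sum_{t<N}(1-\beta/L)^{N-1-t}\,\EE\|q_t\|\le C\big(J^2e^{-cJ^2}+\sigma^2m\beta+\epsilon^5\big).
\]
Thus $\EE|\ip d{e_N}|\le C\|d\|(\sigma\sqrt\beta+\sigma^2m\beta+\epsilon^5)$ for every $d$. Apply this to $Hd$, and use $\bar T(z_N)=He_N+\cO(\|e_N\|^2)$. \qed

\subsection{Proof of Lemma \ref{lem:node}}\label{pf:node}
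If a closed $\rho$-cell contains a node of scale less than $\rho$, then it contains both parents. This proves the last assertion. In particular, $a$ has $\cO(J)$ ancestors, and every chain of ancestors has length at most $J$.

For a node $b$, define the mean residuals
\[
E_b=\nabla_yg(b,y_b),\qquad E'_b=\nabla^2_{yy}g(b,y_b)v_b-\nabla_yf(b,y_b).
\]
Let $\iota_b$ and $\iota'_b$ be their differences from the corresponding averages over the parents of $b$. These are exactly the residuals $\bar T(z)$ of the two calls at $b$. Put $H=\nabla^2_{yy}g(a,y^*(a))$ and $d'=H^{-1}d$. Call $b$ \emph{good} if
\[
\|\iota_b\|\le\frac{\sqrt\delta}J,\qquad \|\iota_b'\|\le\frac{\rho_*}J,\qquad |\ip{d'}{\iota_b}|\le\frac{\|d'\|\delta}{\rho_*J}.
\]
If $b$ and all its ancestors are good, induction along the chains gives $\|E_b\|\le\sqrt\delta$, $\|E'_b\|\le\rho_*$ and $|\ip{d'}{E_b}|\le\|d'\|\delta/\rho_*$. Strong convexity and $\sqrt\delta\le2\rho_*$ then give the first two bounds of the lemma at $b$. At $b=a$ the third bound follows too, because $y_a-y^*(a)=H^{-1}E_a+\cO(\delta)$.

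Now expose $a$ and its ancestors from coarse to fine. Let $b$ have scale $\rho$, and suppose that all earlier nodes are good. If $\rho<1$, the two parents $b^\pm$ give points $(b^\pm,y_{b^\pm})$ at distance $\cO(\rho)$, and \eqref{ya} starts at their midpoint. Since $\nabla^2G$ is Lipschitz, Lemma~\ref{lem:sgd} applies with $\sigma=C\rho^2$. For $\rho=1$ the same follows from Assumptions~\ref{as2} and~\ref{as3}. Hence
\[
\EE\|\iota_b\|^2\le C\delta/J^8,\qquad \EE|\ip{d'}{\iota_b}|\le C\|d'\|\delta/(\rho_*J^4).
\]

Suppose next that $\|\iota_b\|\le\sqrt\delta/J$. If $\rho<1$, the three triples $(x,y,v)$ at the start of \eqref{va} are within $\cO(\rho)$ of each other and have bounded $v$. So Lemma~\ref{lem:sgd} applies with $\sigma=C\rho$. For $\rho=1$ it applies because $\|\nabla_yF\|\le L$. This gives $\EE\|\iota_b'\|^2\le C\rho_*^2/J^8$.

By Markov's inequality, $b$ fails to be good with conditional probability $\cO(J^{-3})$. A union bound over the $\cO(J)$ nodes completes the proof. \qed

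\section{Section \ref{sec:lower} Auxiliary Results}
\subsection{Proof of Lemma \ref{lem:lock}}\label{pf:lock}
\emph{The instance.} Give each color its own block of $m'=\lfloor m/K\rfloor$ coordinates of $y$, and let $y^a$ be the block of the color of $a$. Draw independent keys $\theta_a\sim\mathcal N(0,I/m')$. A sample $\zeta$ consists of vectors $\zeta_a=\theta_a+\nu_a$. The $\nu_a$ are independent, with law $\mathcal N(0,I/m')$ conditioned on $\|\nu_a\|\le2$. With $\lambda=c/K$, define
\begin{align*}
G(x,y,\zeta)&=\frac12\|y\|^2-\lambda\sum_a\rho_a^2\,\kappa_a(x)\,\chi(\|y^a\|/\rho_a)\,\ip{y^a}{\zeta_a},\\
F(x,y)&=\lambda^3\Big[\phi_0(x)+\sum_a\phi_a(x)\,\chi\Big(\frac{20}{\tau_a}\Big\|\frac{y^a}{\lambda\rho_a^2}-\theta_a\Big\|\Big)\Big].
\end{align*}

Suppose that all $\|\theta_a\|\le2$. At each $x$, at most $K$ summands are active. A summand of $G$ has $j$-th derivative $\cO(\rho_a^{3-j})$ for $j\le3$. By \eqref{content}, a summand of $F$ has first and second derivatives $\cO(\lambda^{-2})$. For small $c$, Assumptions~\ref{as1} and~\ref{as2} therefore hold with $L=2$.

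The block of $y^*(x)$ belonging to an active lock $a$ is $\lambda\rho_a^2\kappa_a(x)\theta_a$, and all other coordinates are zero. Indeed, the cutoffs in $y$ equal $1$ near this point, so $\nabla_yg$ vanishes there. It follows that $\psi=\lambda^3\Psi$, and Assumption~\ref{as3} holds. By Markov's inequality, an algorithm attaining $\NN$ returns a point with $\|\nabla\Psi\|\le3\lambda^{-3}\sqrt\epsilon$ with probability at least $8/9$.

\emph{The player.} The player draws the keys and samples itself and runs this algorithm for at most $\NN$ queries. It answers queries to $G$ exactly. It buys $a$ as soon as at least $m'/\tau_a^2$ of them have been made at points with $\kappa_a(x)>0$. Each query counts toward at most $K$ locks, so the player spends at most $K\NN/m'\le2K^2\NN/m$.

It answers queries to $F$ by omitting the unbought locks. Such an answer is correct unless
\begin{equation}\label{hit}
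\|y^a/(\lambda\rho_a^2)-\theta_a\|<\tau_a/10\quad\text{for some unbought }a.
\end{equation}

\emph{The error probability.} A vector with law $\mathcal N(0,I/m')$ has norm above $2$ with probability at most $e^{-m'/2}$. So, at a cost of $(\NN+1)|\mathcal A|e^{-m'/2}$ in probability, we may ignore large keys and remove the conditioning on the noise.

Fix $a$. Condition on $\phi_0$, the contents, the algorithm's own randomness, and the keys and noise of all other locks. Until $a$ is bought, the simulated run depends on $\theta_a$ only through at most $m'/\tau_a^2$ adaptive linear measurements of samples $\zeta_a$. Orthogonalize each measurement against earlier ones on the same sample. Each then reveals either nothing or $\ip e{\theta_a}$ plus fresh $\mathcal N(0,1/m')$ noise, for a known unit vector $e$.

The posterior of $\theta_a$ is thus Gaussian with precision $m'(I+\sum ee^\top)$, whose trace is at most $2m'^2/\tau_a^2$. By the arithmetic--geometric mean inequality, its density is at most $(m'/(\pi\tau_a^2))^{m'/2}$. A ball of radius $\tau_a/10$ has volume at most $(2\pi\mathrm e\,\tau_a^2/(100m'))^{m'/2}$. So a given query satisfies \eqref{hit} for $a$ with probability at most $(\mathrm e/50)^{m'/2}\le4^{-m'}$.

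The total error probability is $\cO((\NN+1)|\mathcal A|e^{-m'/2})$. We have $\NN\le m\epsilon^{-2}$ by Theorem~\ref{thm:all}, and $m'\ge c\max(J^2,m^{2/3})$. The error therefore tends to zero with $\epsilon$, uniformly in $m$. \qed

\subsection{Proof of Lemma \ref{lem:land}}\label{pf:land}
We have $|w'|,\|p'\|\le1$ and $|w''|,\|p''\|\le C/w$. On the supports of $\Theta$ and $Y_i$, the function $\bar A$ is bounded. Also $\alpha\le w_0$ and $\alpha R\le1$. The derivative bounds follow from the chain rule. Next, $\Psi(0)=c_0\alpha$ and $\Psi\ge-\alpha t$, while $\Psi\ge0$ for $t\ge t_{M+1}+1$. Since $\alpha t_{M+1}\le2$, the gap is bounded.

Write $\Psi=\Psi_1+c_0\alpha\Pi$, where $\Pi$ collects the square-root terms. Then $\|\nabla\Pi\|\le C$. For small $c_0$, any bound $\|\nabla\Psi_1\|\ge c\alpha$ therefore carries over to $\Psi$.

If $t\ge t_{M+1}$ and $\|z-z_{M+1}\|>2$, then $\partial_t\Psi_1=\alpha$. Now let $t<t_{M+1}$, let $t_i$ be nearest to $t$ among $t_1,\dots,t_M$, and put $s=\|z-p(t)\|/w(t)$. Then
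\begin{equation}\label{psi1}
\Psi_1=-\alpha t+A\,(1-\chi(s))+(\bar A-A)\big(1-\chi(\|z-z_i\|/R)\big).
\end{equation}
The last term vanishes when $s<2$. Indeed, $w<1$ implies $|t-t_i|<2/\gamma$, and then $\|z-z_i\|<2/\gamma+2<R$.

\emph{Case 1: $t\le1$, or $-2/\gamma\le t-t_i\le\ell_0$.} Here $p(t)=z_i$, and $\Psi_1$ is nondecreasing in $\|z-z_i\|$. If $s\le1$, then $\partial_t\Psi_1=-\alpha$. If $t>1$ and $\|z-z_i\|>2R$, then $\partial_t\Psi_1=\alpha$.

At the remaining points, consider the derivative of $\Pi$ in the direction pointing away from $z_i$. It is at least $1/\sqrt2$ when $t\le1$, since then $z_i=0$ and $\|z\|>1$. Otherwise it is at least $3/\sqrt2-1$, since $w_0\le\|z-z_i\|\le2R$. Hence $\|\nabla\Psi\|\ge c_0\alpha/2$.

\emph{Case 2: all other times.} Here $\bar A'=2\alpha$ and $w'\ge0$, and
\[
A'=2\alpha w^q+q\bar Aw^{q-1}w'\ge3\alpha/2.
\]
If $w\ge0.95$, the first term gives this bound. Otherwise $w'\ge\gamma/\sqrt2$, and the second term gives it because $w_0^{q-1}=2\alpha/\gamma$. We also have $A'\le CA/w$.

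If $s\ge2$, then by \eqref{psi1} the quantity $\partial_t\Psi_1+\alpha$ is a convex combination of $A'$ and $\bar A'$. So $\partial_t\Psi_1\ge\alpha/2$.

If $s<2$, put $\Gamma=\|\nabla_z\Psi_1\|=A|\chi'(s)|/w$. Since $|\partial_ts|\le3/w$ wherever $\chi'(s)\ne0$,
\[
\big|\partial_t\Psi_1+\alpha-A'(1-\chi(s))\big|\le3\Gamma .
\]
Where $\chi(s)\le1/6$, this gives $\partial_t\Psi_1\ge\alpha/4-3\Gamma$. Where $\chi(s)\ge1/6$, the formula for $\chi'$ gives $1-\chi(s)\le C|\chi'(s)|$, and so $\partial_t\Psi_1\le-\alpha+C\Gamma$. In both situations $\|\nabla\Psi_1\|\ge c\alpha$. \qed

\end{document}
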